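\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\sS}{\mathbb{S}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sU}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}

\title{Finding Most Influential Sets in Few Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{most influential set} (MIS) consists of the $k$ observations whose joint deletion moves an estimate furthest.
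Konrad and Kuschnig compute it for a residualized least-squares coefficient by Dinkelbach's method, which can be run with $O(k)$ stored numbers and one pass over the $n$ observations per iteration.
We determine how far any algorithm can improve on this.
For fixed $p\le k=n^{o(1)}$, no randomized algorithm with $p$ passes and $n^{o(1)}$ memory has worst-case error below $n^{-p-o(1)}$ on bounded data, and Dinkelbach's method attains this exponent.
The barrier ends at exactly $k+1$ passes, where a modified greedy rule is exact with $O(k)$ words.
For all $p\le k\le n/4$, exact selection takes memory $k+n^{1/p}$, up to logarithmic factors in both directions.
\end{abstract}

\section{Introduction}

Most influential sets (MIS) show how much of an empirical finding rests on a few observations \citep{broderick,kuschnig,hu}.
They are hard to compute for general regressions \citep{moitra}.
For a single residualized coefficient, however, \citet{kk} observe that the effect of a deletion is a ratio of two sums.
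They maximize this ratio exactly by the method of \citet{dinkelbach}, in which each iteration scores all $n$ observations and keeps the best $k$.

Their benchmarks finish within six iterations, and memory becomes the constraint at $n=10^9$.
The data need not be held in memory, since an iteration is one sequential pass with a heap of size $k$.
The cost that remains is the number of passes.
It is natural to ask whether better scores, or some other small summary of the data, could do the same work in two or three.

In this paper, we show that they cannot when $k$ is a larger constant, and we find the whole trade-off.
Up to the $k$th pass, no small-memory algorithm improves on the error exponent of Dinkelbach's method.
At pass $k+1$, a different algorithm has no error at all.

\subsection{Contributions}
Pass counts include the pass that fits the regression.
\begin{itemize}[leftmargin=*,itemsep=2pt]
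\item \textbf{Lower bound.} For $p\le k\le n/4$, every randomized $p$-pass algorithm needs $\Omega(n^{1/p}/p^3)$ bits to find a size-$k$ MIS or its influence. This holds with all regressors in $[1,2]$ and all outcomes in $[-1,1]$.
\item \textbf{Optimality.} On such data, with fixed $p\le k=n^{o(1)}$ and memory $n^{o(1)}$, the best possible error is $n^{-p\pm o(1)}$. The algorithm of \citet{kk} achieves it.
\item \textbf{Threshold.} A deterministic algorithm finds an exact MIS in $k+1$ passes with $O(k)$ words. When all leverages are below $1/k$, it suffices to insert one multiplier into the usual greedy rule.
\item \textbf{Trade-off.} For every $p$, a randomized algorithm finds an exact MIS in $p$ passes with $O((k+n^{1/p})\log n)$ words. This matches the lower bound and the size of the output.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:setting} fixes the model and reviews earlier work.
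Section~\ref{sec:method} presents the lower bound and the two algorithms, and Section~\ref{sec:tradeoff} combines them.
Section~\ref{sec:disc} discusses scope, and Section~\ref{sec:concl} concludes.
Complete proofs of the theorems are in the Appendix.

\section{Streaming Setting}\label{sec:setting}

\subsection{Influence and Most Influential Sets}

We treat the residualized records $(x_i,y_i)_{i=1}^n$ as fixed inputs.
Write $a_i=x_iy_i$ and $c_i=x_i^2$, with totals $A$ and $T$.
For $\sS\subset[n]$, let $a(\sS)$ and $c(\sS)$ be the sums over $\sS$, and put
\[
G(\sS)=T-c(\sS),\qquad \hat\beta=\frac AT,\qquad
\hat\beta_{-\sS}=\frac{A-a(\sS)}{G(\sS)} .
\]
We make the same assumption as \citet{kk} throughout.

\begin{assumption}[Positive denominator]\label{ass:pos}
We have $1\le k<n$, and $G(\sS)>0$ whenever $|\sS|=k$.
\end{assumption}

\begin{definition}[Most Influential Set]
The influence of $\sS$ is $\Delta(\sS)=\hat\beta-\hat\beta_{-\sS}$.
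A $k$-MIS maximizes $\Delta$ among sets of size $k$, and $\Delta_k^{\max}$ is its influence.
\end{definition}

Negating the outcomes gives the opposite direction.
With $w_i=a_i-\hat\beta c_i$ and $W(\sS)=\sum_{i\in\sS}w_i$, we have the ratio form $\Delta(\sS)=W(\sS)/G(\sS)$.
Since $\hat\beta$ is unknown during the first pass, we mostly use
\[
z(\sS)=-\hat\beta_{-\sS},\qquad z^\star=\max_{|\sS|=k}z(\sS),\qquad \ell_i(z)=a_i+c_iz .
\]
Each record is thus a line of nonnegative slope, and $\Delta_k^{\max}=\hat\beta+z^\star$.
A \emph{top-$k$ set at $z$} consists of $k$ records with the largest values $\ell_i(z)$.

\begin{proposition}[Dinkelbach's Optimality Condition]\label{prop:opt}
For every size-$k$ set $\sS$ and every $z$,
\begin{equation}\label{eq:identity}
\sum_{i\notin\sS}\ell_i(z)=G(\sS)\,\bigl(z-z(\sS)\bigr).
\end{equation}
The $k$-MIS are exactly the top-$k$ sets at $z^\star$.
If \eqref{eq:identity} vanishes for a top-$k$ set at $z$, then $z=z^\star$.
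\end{proposition}
\begin{proof}
The identity restates the definition of $z(\sS)$.
Its left side is minimized exactly by the top-$k$ sets at $z$.
The minimum of its right side is zero if and only if $z=z^\star$, and is then attained exactly by the $k$-MIS.
\end{proof}

\subsection{Passes and Memory}

The inputs are $B$-bit fixed-point numbers, and a \emph{word} has $O(B+\log n)$ bits.

\begin{definition}[Multi-pass Algorithm]
A $p$-pass algorithm with memory $M$ knows $n$ and $k$, and reads the records $p$ times in the order $1,\dots,n$.
It carries an $M$-bit state from each record to the next and computes its output from the final state.
An output is \emph{$\varepsilon$-accurate} if it is a size-$k$ set with influence at least $\Delta_k^{\max}-\varepsilon$, or a number within $\varepsilon$ of $\Delta_k^{\max}$.
\end{definition}

Our lower bounds allow unlimited computation at each record, and free access to a clock and a random string.
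They use only \emph{bounded} data, by which we mean $1\le x_i\le2$ and $|y_i|\le1$.
Our two algorithms need only Assumption~\ref{ass:pos}.

The algorithm of \citet{kk} fits this model with $O(k)$ words.
One pass computes $\hat\beta$ and $T$.
Starting from $\eta=0$, each later pass selects the set $\sS$ of the $k$ largest scores $w_i+\eta c_i$ and resets $\eta$ to $\Delta(\sS)$.
The contraction inequality of \citet{schaible} gives its accuracy.

\begin{proposition}[Accuracy of Dinkelbach's Method]\label{prop:rate}
On bounded data with $k\le n/4$, this algorithm is $4(4k/n)^p$-accurate after $p$ passes. For $p=1$ it may return any size-$k$ set.
\end{proposition}
\begin{proof}
Let $\rho=3k/(n-k)\le4k/n$ and $\eta^\star=\Delta_k^{\max}$.
We have $|\hat\beta|\le1$ and $|w_i|\le6$, so $|\Delta(\sS)|\le2\rho$ for every size-$k$ set. This settles $p=1$.
Also $\eta^\star\ge0$, because $\sum_iw_i=0$.
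Suppose a pass starts at $\eta\le\eta^\star$ and selects $\sS$.
Comparing $\sS$ with a $k$-MIS $\sS^\star$ gives $(\Delta(\sS)-\eta)G(\sS)\ge(\eta^\star-\eta)G(\sS^\star)$. Hence
\[
0\le\eta^\star-\Delta(\sS)\le(\eta^\star-\eta)\,\frac{c(\sS^\star)-c(\sS)}{G(\sS)}\le\rho\,(\eta^\star-\eta).
\]
The error after $p-1$ such passes is at most $2\rho^p$.
\end{proof}

\subsection{Limitations of Existing Approaches}

We know of no earlier pass--memory bound for MIS. The closest results fall into four groups.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \emph{Approximate selection} uses influence scores \citep{broderick}, greedy deletion \citep{kuschnig,hu}, or both \citep{weiner}. These methods can miss the optimum.
\item \emph{Exact selection in memory} is the maximum weighted average problem, which \citet{eppstein} solve in $O(n)$ time. Their algorithm has random access to the data.
\item \emph{Iteration bounds} for Dinkelbach's method and its accelerated form \citep{radzik,dadush} describe those methods only. They place no limit on other uses of a pass.
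\item \emph{Streaming algorithms} find a median in $p$ passes with memory about $n^{1/p}$, which is optimal \citep{munro,guha}. That lower bound is of no use for small $k$, where one pass with a heap finds the top $k$. For planar linear programming, memory about $n^{1/r}$ suffices with $O(r)$ passes and is necessary for $r$ passes in a decision-tree model \citep{chan}. \citet{assadi} prove a lower bound of order $n^{1/(2r)}$ for unrestricted algorithms, and use $O(dr)$ passes in dimension $d$. These bounds leave a constant factor open in the exponent, and they have no analogue of our threshold at $k+1$.
\end{itemize}

\section{Method}\label{sec:method}

\subsection{A Lower Bound for All Algorithms}

\begin{theorem}[Pass Lower Bound]\label{thm:lower}
Let $1\le p\le k\le n/4$, let $t\ge2$ be a power of two with $16t^p\le n$, and set
\[
\varepsilon=\frac1{80\,t}\bigl(128\,n\,t^{p+1}\bigr)^{-p}.
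\]
There is $B=O(p\log n)$ with the following property.
If a $p$-pass algorithm is $\varepsilon$-accurate with probability at least $2/3$ on every bounded $B$-bit input, then its memory satisfies $M\ge t/(13p^3)$.
\end{theorem}

\begin{proof}[Proof sketch]
We arrange nested intervals of $z$ as a $t$-ary tree of depth $p$, and fix a convex curve.
Each node contributes a line that is above the curve over its own descendants and below it over all other leaves.
Apart from padding, the top-$k$ set at $z^\star$ is therefore a path in the tree.
A small change in the height of a line on this path moves $z^\star$ into any chosen child interval, so the heights encode pointers.
The stream lists the deepest nodes first, and a small-memory algorithm follows only one pointer per pass.
Changing one outcome by $h$ moves the coefficient by about $h/n$, so each level costs a factor of about $n$ in scale.
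See Appendix~\ref{app:lower}.
\end{proof}

Pointer jumping is a standard source of multi-pass lower bounds \citep{nisan,guha,ccm}.
What is new is its realization in a bounded regression, with one deleted record per level and with the same factor $n$ per level as in Proposition~\ref{prop:rate}.
These two features make the theorem sharp.

\subsection{Exact Selection in $k+1$ Passes}

Greedy deletion evaluates each candidate as if it were the last one to be removed.
We instead evaluate it as if \emph{all remaining deletions were copies of it}.
For a set $R$ with $m=k-|R|\ge1$ and a record $i\notin R$, define the replicated influence
\begin{equation}\label{eq:rep}
\Delta(R;i)=\frac{W(R)+m\,w_i}{G(R)-m\,c_i}.
\end{equation}
A record of high leverage could make this denominator nonpositive, so we store such records in advance.

\begin{algo}[Replicated greedy selection]\label{alg:greedy}\leavevmode
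\begin{enumerate}[itemsep=1pt]
\item In the first pass, compute $A$ and $T$, and store $k$ records with the largest $c_i$ in a pool $\sP$.
\item In each of the next $k$ passes, find a record $i\notin\sP$ that maximizes $\max\{\Delta(R;i):R\subset\sP,\ |R|<k\}$. Add it to $\sP$ at the end of the pass. If $\sP=[n]$, do nothing.
\item Return the most influential size-$k$ subset of $\sP$.
\end{enumerate}
\end{algo}

\begin{theorem}[Exactness at the Threshold]\label{thm:greedy}
Algorithm~\ref{alg:greedy} returns a $k$-MIS.
It uses $k+1$ passes, $O(k)$ words, and a number of arithmetic operations per record that is polynomial in $k$.

If $k\max_ic_i<T$, no pool is needed: starting from $R=\varnothing$ and adding a maximizer of \eqref{eq:rep} to $R$, $k$ times in turn, yields a $k$-MIS.
\end{theorem}

\begin{proof}[Proof sketch]
Among the members of an MIS that are still missing, take the one whose line is highest at $z^\star$.
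Replicating it gives influence at least $\Delta_k^{\max}$.
Conversely, a record can reach this value only if its line is among the $k$ highest at $z^\star$.
Every pass after the first thus finds a new member.
See Appendix~\ref{app:greedy}.
\end{proof}

\begin{example}[Repairing Greedy Selection]
Take $k=2$ and the records $(1,4)$, $(2,1)$, $(2,1)$, $(1,-8)$, so that $\hat\beta=0$ and $T=10$.
Greedy deletion prefers the first record to the second, since $4/9>2/6$, and ends with influence $6/5$.
The replicated influences of these two records are $8/8$ and $4/2$.
The modified rule therefore takes the two middle records and attains $\Delta_2^{\max}=2$.
\end{example}

\subsection{Exact Selection in Fewer Passes}

With fewer passes, we use random samples to discard records, as in low-dimensional linear programming \citep{clarkson,chan}.
Two obstacles stand in the way of the bound $k+n^{1/p}$.
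Testing a value of $z$ with a heap costs $k$ words, which would multiply the two terms.
Sampling in one pass and testing in the next would lose a factor of two in the exponent.

For the first obstacle, we test points of the plane.
A \emph{probe} at $(z,\theta)$ is the single running sum
\[
\Lambda(z,\theta)=\sum_{i=1}^n\bigl(\theta-\ell_i(z)\bigr)_+-(n-k)\theta ,
\]
which comes from the variational formula for sums of order statistics \citep{ogryczak}.
Let $\theta^\star$ be the $k$th largest value of $\ell_i(z^\star)$.
We show that, at a point of a typical sampled line, the sign of $\Lambda$ certifies either $z^\star\le z$ or $\theta^\star>\theta$.
For the second obstacle, we start each probe as soon as its line is sampled.
It finishes $n$ records later, usually in the middle of the next pass.

The algorithm keeps bounds $\overline z$ and $\underline\theta$ and one \emph{pivot} record $b$.
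Initially $\overline z=+\infty$, $\underline\theta=-\infty$ and $\ell_b\equiv-\infty$.
A record $i$ is \emph{live} if
\begin{equation}\label{eq:live}
\ell_i(z)>f(z)\coloneqq\max\{\underline\theta,\ell_b(z)\}\qquad\text{for some }z<\overline z,
\end{equation}
and \emph{dead} otherwise. The sampling rates are
\[
q_r=\frac{s^{\,r-p+1}}{\kappa}\quad(r\le p-1),\qquad\text{where }s=\lceil2n^{1/p}\rceil,\quad\kappa=30k+s .
\]

\begin{algo}[Pipelined selection]\label{alg:pipe}
Start with an empty queue and an empty buffer $\sU$, and accumulate $A$ and $T$ during the first pass.
On reading record $i$ in pass $r$, do the following.
\begin{enumerate}[itemsep=1pt]
\item If $r=p$ and $i$ is live, add it to $\sU$.
If $r<p$, \emph{sample} $i$ with probability $q_r$, independently of everything else.
If $i$ is sampled and live, form the open interval
\[
J_i=\{z:\ell_i(z)>\ell_j(z)\text{ for the pivot }j=b\text{ and all queued }j\},
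\]
and then append $i$ to the queue.
If $J_i\neq\varnothing$, start a probe at $(z,\ell_i(z))$ for each finite endpoint $z$ of $J_i$.
\item Add the term of record $i$ to every running probe.
\item If a queued record $j$ entered $n-1$ steps ago, its probes are complete.
For each of them, set $\overline z\leftarrow\min\{\overline z,z\}$ if $\Lambda(z,\theta)\le0$, and $\underline\theta\leftarrow\max\{\underline\theta,\theta\}$ otherwise.
If $j$ is still live, make it the pivot, so that $j$ is now dead in either case.
Remove all dead records, with their probes, from the queue and from $\sU$.
\end{enumerate}
After pass $p$, return the most influential size-$k$ subset of $\sU$, if there is one.
\end{algo}

\begin{theorem}[Exactness in $p$ Passes]\label{thm:pipe}
For every $p\ge1$, a $k$-MIS can be found with probability at least $2/3$ in $p$ passes with $O((k+n^{1/p})\log n)$ words.
\end{theorem}

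\begin{proof}[Proof sketch]
We run Algorithm~\ref{alg:pipe} with a symbolic perturbation that limits ties.
Unless one of at most $3k$ critical records is sampled, all probes give valid bounds and the MIS stays live.
Every sampled record is dead one pass later.
The live set therefore contains no sample that is a full pass old, so its total sampling rate a pass earlier was $O(\log n)$.
Rates grow by the factor $s$ per pass, which bounds the queue by $O(s\log n)$ and the buffer by $O(\kappa\log n)$.
See Appendix~\ref{app:pipe}.
\end{proof}

\section{Optimal Trade-offs}\label{sec:tradeoff}

\begin{corollary}[Optimality of Dinkelbach's Method]\label{cor:rate}
Fix $p$, let $p\le k=n^{o(1)}$, and consider bounded data with $B=\lceil C_p\log n\rceil$ bits, for a large constant $C_p$.
In $p$ passes with $n^{o(1)}$ memory, the algorithm of \citet{kk} has error at most $n^{-p+o(1)}$.
Every $p$-pass algorithm with $n^{o(1)}$ memory has, on some input, error at least $n^{-p-o(1)}$ with probability greater than $1/3$.
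\end{corollary}
\begin{proof}
The first claim is Proposition~\ref{prop:rate}.
For the second, apply Theorem~\ref{thm:lower} with $t$ the least power of two above $13p^3M$.
Then $t=n^{o(1)}$, so $16t^p\le n$ for large $n$, and $\varepsilon=n^{-p-o(1)}$.
\end{proof}

\begin{corollary}[Memory of Exact Selection]\label{cor:memory}
Let $k\le n/4$ and $B=\lceil C\log^2n\rceil$, for a large constant $C$.
Up to factors polynomial in $\log n$, uniformly in $k$ and $p$, the least memory that finds a $k$-MIS in $p$ passes with probability $2/3$ is
\[
\begin{cases}
k+n^{1/p}&\text{if }p\le k,\\
k&\text{if }p\ge k+1 .
\end{cases}
\]
\end{corollary}
\begin{proof}
Theorems~\ref{thm:greedy} and~\ref{thm:pipe} give the upper bounds.
For the data $x_i=1$, $y_i=\mathbf 1\{i\in\sS\}$ with $|\sS|=k$, the unique $k$-MIS is $\sS$.
Fixing the random string by averaging gives $2^M\ge\frac23\binom nk$, so $M\ge k$ for every $p$.

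For $p\le k$, we claim that $M\ge n^{1/p}/(416p^3)$.
If $(n/16)^{1/p}<2$, the right side is less than one.
Otherwise $p\le\log_2n$, and we apply Theorem~\ref{thm:lower} with the largest admissible $t$, which is at least $n^{1/p}/32$.
Finally, either $p\le\log_2n$ or $n^{1/p}\le2$, so the factor $p^3$ costs at most a power of $\log n$.
\end{proof}

\begin{remark}[Fixed $k$]
As passes are added, the memory falls through $n,n^{1/2},\dots,n^{1/k}$ and then drops to a constant number of words.
In particular, a small-memory reduction of MIS selection to top-$k$ scans needs $k$ scans after the fit, whatever scores it uses.
\end{remark}

\begin{remark}[Growing $k$]
For $k=\lfloor n^\alpha\rfloor$ with fixed $0<\alpha<1$, exactly $\lceil1/\alpha\rceil$ passes are necessary and sufficient for memory $k\,(\log n)^{O(1)}$.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Practical Use}
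When only the size of the influence matters, Corollary~\ref{cor:rate} supports running a few Dinkelbach iterations.
When the set itself is needed and $k$ is small, replicated greedy selection finds it within a number of passes that is known in advance.
For leverages below $1/k$, an existing greedy implementation for this coefficient becomes exact once the factor $m$ in \eqref{eq:rep} is inserted.
Since $m$ depends on the target size, the rule can return the non-nested sets that \citet{kk} observe.

\subsection{Limitations}
The lower bound is a worst-case statement and uses an adversarial order.
Its instances contain near-ties, as Proposition~\ref{prop:rate} shows they must when $k$ is small.
Algorithm~\ref{alg:pipe} is designed to save memory: it updates $O(n^{1/p}\log n)$ probes per record, and its constants are large.
We do not count the cost of residualization, and we report no experiments.

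\subsection{Extensions}
We leave open the logarithmic factors in Corollary~\ref{cor:memory}, a deterministic version of Theorem~\ref{thm:pipe}, and the trade-off for randomly ordered records.

\section{Conclusion}\label{sec:concl}
For fixed $k$ and small memory, Dinkelbach's method has the best possible error exponent for each of its first $k$ passes.
One further pass allows exact selection on every input.
Exactness in $p\le k$ passes costs memory $k+n^{1/p}$, up to logarithmic factors.

\section*{Impact Statement}
This work is theoretical. It may help analysts plan exact sensitivity checks on datasets that do not fit in memory. As with other deletion diagnostics, the sets it finds could also be misused to steer an estimate.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection*{Problem Formulation}

Consider strings over the digits $\{0,\dots,t-1\}$, and write $v|i$ for the prefix of $v$ of length $i$.
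Strings of length at most $p$ are \emph{nodes}, and those of length $p$ are \emph{leaves}.
Every node $v$, including every leaf, has an independent uniform digit $\pi(v)$, its \emph{pointer}.
The pointers define a path
\[
v_0=\text{the empty string},\qquad v_{j+1}=v_j\,\pi(v_j)\quad(0\le j\le p).
\]
Let $X_j$ be the list of pointers of the nodes of length $j$.
A stream is \emph{layered} if it consists of blocks $p,p-1,\dots,0$ in this order, where block $j$ has a fixed length and is a function of $X_j$.

The next lemma is a version of the known bound for pointer jumping \citep{nisan,guha,ccm}. We include a proof for completeness.

\begin{lemma}[Pointer Jumping]\label{lem:pointer}
Run a $p$-pass algorithm with memory $M$ on a layered stream.
Any rule that sees $v_p$ and the output guesses the parity of $\pi(v_p)$ with probability at most
\[
\frac12+p\sqrt{\frac{pM\ln2}{2t}} .
\]
\end{lemma}

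\begin{proof}
Fix the algorithm's random string.
Call the state at the end of block $j$ a \emph{message of player $j$}. Each player sends one message per pass.
For $j<p$, let $\Pi_j$ consist of $v_j$ and all messages that precede message number $j+1$ of player $j$.
Let $\Pi_p$ consist of $v_p$ and all messages.
Let $e_j$ be the expected total variation distance between the law of $\pi(v_j)$ given $\Pi_j$ and the uniform law.
Since $\Pi_0$ is independent of $X_0$, we have $e_0=0$.

Let $j\ge1$.
Each message is a function of the previous message and the sender's pointers, and fixing $v_j$ places a separate condition on each of $X_0,\dots,X_{j-1}$.
Fixing $\Pi_{j-1}$ or $\Pi_j$ therefore restricts $(X_0,\dots,X_p)$ to a product set.
Moreover, $\Pi_j$ adds to $\Pi_{j-1}$ only the digit $\pi(v_{j-1})$ and messages of players other than $j$.
Hence $X_j$ has the same law given $\Pi_j$ as given $\Pi_{j-1}$.

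For a digit $d$, let $D(\Pi_{j-1},d)\in[0,1]$ be the distance from uniform of the law of $\pi(v_{j-1}d)$ given $\Pi_{j-1}$. Then
\[
e_j=\E\,D\bigl(\Pi_{j-1},\pi(v_{j-1})\bigr)
\le e_{j-1}+\E\,\frac1t\sum_{d}D(\Pi_{j-1},d)
\le e_{j-1}+\sqrt{\frac{I(X_j;\Pi_{j-1})}{2t}} .
\]
The last step uses the inequalities of Pinsker and Jensen, and the superadditivity of relative entropy with respect to a product measure.
The list $X_j$ is independent of the other lists $X_{-j}$, and given these, $\Pi_{j-1}$ is determined by $j$ messages of player $j$. So
\[
I(X_j;\Pi_{j-1})\le I(X_j;\Pi_{j-1}\mid X_{-j})\le pM\ln2 .
\]
Summing over $j$ bounds $e_p$. Since $t$ is even, the parity is guessed with probability at most $1/2+e_p$.
\end{proof}

\subsection*{Proof}

We build a layered stream with $|y_i|\le10$, and rescale it at the end.

\paragraph{Step 1: scales.}
Set
\[
N=t^p,\qquad\lambda=\frac1{128\,n\,t\,N},\qquad\delta_j=\frac{\lambda^{j-1}}t,\qquad
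H_j=\frac{\delta_j}{16N}=8nt\,\delta_{j+1}.
\]
A string $v=d_1\cdots d_j$ has position $z_v=\sum_{i\le j}d_i\delta_i$.
Since $t\lambda\le1/8$, all positions lie in $[0,1]$, and
\begin{align}
0\le z_u-z_v&\le t\delta_{j+1}&&\text{if $u$ extends $v$ and $|v|=j$},\label{eq:near}\\
|z_u-z_v|&\ge\delta_i-t\delta_{i+1}\ge\delta_i/2&&\text{if $u$ and $v$ first differ in digit $i$}.\label{eq:far}
\end{align}

\paragraph{Step 2: a convex curve.}
Number the leaves $r=0,\dots,N-1$ by increasing position.
Let $\varphi$ be the continuous piecewise linear function with $\varphi(0)=5$ whose slope is $(1+r/N)^2$ wherever the nearest leaf position is that of leaf $r$.
Its slopes lie in $[1,4]$ and increase by at least $2/N$ at each breakpoint.
For a node $v$ of length $j\ge1$, the point $z_v$ is the position of the leaf $v0\cdots0$.
Let $g_v$ be the tangent to $\varphi$ at $z_v$.

We claim that every string $u$ of length $p+1$ satisfies
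\begin{equation}\label{eq:tangent}
\varphi(z_u)-g_v(z_u)\le H_j/2\ \text{ if $u$ extends $v$},\qquad
\varphi(z_u)-g_v(z_u)\ge4H_j\ \text{ otherwise}.
\end{equation}
In the first case, \eqref{eq:near} bounds the difference by $3t\delta_{j+1}\le H_j/2$.
In the second, the leaf $u|p$ is at distance at least $\delta_j/2$ from $z_v$, by \eqref{eq:far}.
Beyond the midpoint of these two positions, the slopes of $\varphi$ and $g_v$ differ by at least $2/N$.
The point $z_u$ lies beyond that midpoint by at least $\delta_j/4-t\delta_{p+1}\ge\delta_j/8$.
By convexity, the difference is at least $\delta_j/(4N)=4H_j$.

\paragraph{Step 3: the records.}
There are four kinds of records. The numbers $h_v$ and $y_0$ are chosen below.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item Each nonempty node $v$ has a \emph{main} record with line $\ell_v=g_v+h_v$. Its regressor $x_v$ is the square root of the slope, a multiple of $1/N$ in $[1,2]$. Its outcome is $\ell_v(0)/x_v$.
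\item Each nonempty node also has a \emph{companion} $(1,-\ell_v(0))$, which cancels the intercept of the main record.
\item There are $k-p$ \emph{padding} records $(1,10)$.
\item The remaining $n_0$ records are \emph{ballast} $(1,y_0)$.
\end{itemize}
There are at most $2N\le n/8$ nonempty nodes, so $n_0\ge n/2\ge16p$.
Let $T'\le4n$ be the sum of the slopes of all records except the padding. It does not depend on the pointers.

For a nonempty string $v$ of length at most $p+1$, let $\tilde v$ be $v$ followed by zeros, and define
\[
\Psi(v)=\sum_{i=1}^pg_{\tilde v|i}(z_v)-T'z_v .
\]
This function does not depend on the pointers either. Set
\[
h_v=2H_{|v|}-\bigl[\Psi(v\,\pi(v))-\Psi(v)\bigr],\qquad
y_0=\frac1{n_0}\Bigl(\Psi(v_1)+2\sum_{j=1}^pH_j\Bigr).
\]
For a node $v$ of length $j\ge1$ and a digit $d$, the numbers $\Psi(v)$ and $\Psi(vd)$ are the values at $z_v$ and $z_{vd}$ of the one function
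\[
z\mapsto\sum_{i\le j}g_{v|i}(z)+(p-j)\varphi(z)-T'z .
\]
This function is $4n$-Lipschitz, so the two values differ by at most $4nt\delta_{j+1}=H_j/2$. Thus
\begin{equation}\label{eq:height}
\tfrac32H_j\le h_v\le\tfrac52H_j .
\end{equation}
Since $1\le g_v(0)\le5$, we get $1\le\ell_v(0)\le6$.
Also $\Psi(v_1)=p\varphi(z_{v_1})-T'z_{v_1}$ lies in $[-4n,9p]$ and $2\sum_jH_j\le1$, so $-8\le y_0\le1$.
All outcomes therefore lie in $[-10,10]$.

For $j\ge1$, block $j$ lists the pairs of records of the nodes of length $j$, in lexicographic order.
Within the pair of $v$, the main record comes first if $\pi(v)$ is even, and second otherwise.
Block $0$ holds the padding and the ballast.
The pair of $v$ depends only on $\pi(v)$, and $y_0$ depends only on $\pi(v_0)$. So the stream is layered.

\paragraph{Step 4: the MIS is the pointer path.}
Let $u=v_{p+1}$, and let $\sS_\pi$ consist of the padding and the main records of $v_1,\dots,v_p$.
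We compare all lines with $\varphi$ at $z_u$, where $5\le\varphi(z_u)\le9$.
By \eqref{eq:tangent} and \eqref{eq:height}, the main records on the path exceed $\varphi(z_u)$ by at least $H_p$, and all other main records are below it.
Padding lines have value at least $10$, companions at most $0$, and ballast lines at most $2$.
So $\sS_\pi$ is the top-$k$ set at $z_u$, with a margin of at least $H_p$.

The brackets in the heights telescope along the path, which gives
\begin{align*}
\sum_{i\notin\sS_\pi}\ell_i(z_u)
&=T'z_u+n_0y_0-\sum_{j=1}^p\bigl(g_{v_j}(z_u)+h_{v_j}\bigr)\\
&=n_0y_0-\Psi(u)-2\sum_{j=1}^pH_j+\bigl[\Psi(u)-\Psi(v_1)\bigr]=0 .
\end{align*}
By Proposition~\ref{prop:opt}, $z^\star=z_u$ and $\sS_\pi$ is the unique $k$-MIS.
For any other size-$k$ set $\sS$, the retained sum at $z_u$ is at least $H_p$. By \eqref{eq:identity},
\[
\Delta_k^{\max}-\Delta(\sS)\ge H_p/(4n)\ge\delta_{p+1}/2 .
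\]
Finally, $\Delta_k^{\max}=\hat\beta+z_u$, where $\hat\beta=(10(k-p)+n_0y_0)/T$ is determined by $v_1$.
By \eqref{eq:far}, the possible values of $z_u$ are at least $\delta_{p+1}/2$ apart.

\paragraph{Step 5: rounding and decoding.}
Divide all outcomes by $10$.
The data are now bounded, and both separations in Step~4 are at least $\delta_{p+1}/20=4\varepsilon$.
Round each outcome to a fixed binary grid of spacing less than $\varepsilon/2$.
Because $x_i\ge1$, this moves $\hat\beta$ and every $\hat\beta_{-\sS}$ by less than $\varepsilon/2$, and every influence by less than $\varepsilon$.
The stream remains layered.
Since $N$ is a power of two and $t^{p+1}\le n^2$, all entries have $B=O(p\log n)$ bits.

An $\varepsilon$-accurate set for the rounded data is within $3\varepsilon$ of optimal before rounding, so it equals $\sS_\pi$.
Its index in the pair of $v_p$ reveals the parity of $\pi(v_p)$.
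An $\varepsilon$-accurate number is at distance less than $2\varepsilon$ from the maximum before rounding.
Together with $v_p$, it determines $u$ and hence $\pi(v_p)$.
In either case Lemma~\ref{lem:pointer} gives $p\sqrt{pM\ln2/(2t)}\ge1/6$, so
\[
M\ge\frac{t}{18p^3\ln2}\ge\frac t{13p^3}.
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

\subsection*{Problem Formulation}

Let $\sigma_i=\ell_i(z^\star)-\theta^\star$.
By Proposition~\ref{prop:opt}, a size-$k$ set is an MIS exactly when it contains every record with $\sigma_i>0$ and none with $\sigma_i<0$.
The retained lines of an MIS sum to zero at $z^\star$, so
\begin{equation}\label{eq:total}
A+Tz^\star=k\theta^\star+\sum_{j=1}^n(\sigma_j)_+ .
\end{equation}
As in the analysis of \citet{clarkson}, we measure progress by the number of elements of an optimal solution that have been collected.

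\subsection*{Proof}

\paragraph{Step 1: positive denominators.}
Let $R\subset\sP$ have size $k-m$ with $m\ge1$, and let $i\notin\sP$.
At least $m$ members of the initial pool lie outside $R$, and each has slope at least $c_i$.
If $R'$ consists of $m$ of them, then $G(R)-mc_i\ge G(R\cup R')>0$ by Assumption~\ref{ass:pos}.

We have $w_j+\Delta_k^{\max}c_j=\ell_j(z^\star)$ and $T\Delta_k^{\max}=A+Tz^\star$.
Clearing the denominator in \eqref{eq:rep} and using \eqref{eq:total} therefore gives
\begin{equation}\label{eq:test}
\Delta(R;i)\ge\Delta_k^{\max}
\iff
\sum_{j\in R}\sigma_j+m\sigma_i\ge\sum_{j=1}^n(\sigma_j)_+ .
\end{equation}

\paragraph{Step 2: one new member per pass.}
Let $\sS^\star$ be a $k$-MIS with the largest overlap with $\sP$, and suppose $\sS^\star\not\subset\sP$.
Take $R=\sS^\star\cap\sP$ and the member $i$ of $\sS^\star\setminus\sP$ with the largest $\sigma_i$.
This pair satisfies the right side of \eqref{eq:test}.
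Hence so does the pair that the algorithm selects, which we now call $(R,i)$.

Since $\sum_{j\in R}\sigma_j\le\sum_j(\sigma_j)_+$, it follows that $\sigma_i\ge0$.
If $i\in\sS^\star$, the overlap grows.
Otherwise $\sigma_i=0$, and \eqref{eq:test} forces $R$ to contain every record with $\sigma_j>0$.
All members of $\sS^\star\setminus\sP$ then have $\sigma_j=0$.
Exchanging one of them for $i$ gives another $k$-MIS, so the largest overlap again grows.
After $k$ such passes, the pool contains a $k$-MIS.

\paragraph{Step 3: resources.}
The pool has at most $2k$ records.
For fixed $i$ and $m$, maximizing \eqref{eq:rep} over $R$ is a ratio problem over subsets of the pool of a fixed size, with positive denominators.
Dinkelbach's method solves it in $O(k)$ words.
It takes $O(k^2)$ iterations, because the ratio increases strictly until termination and $2k$ lines have $O(k^2)$ vertical orders under a fixed tie-breaking rule.
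The final selection is a problem of the same kind.

\paragraph{Step 4: low leverage.}
If $k\max_ic_i<T$, every denominator in \eqref{eq:rep} is positive, so \eqref{eq:test} holds without a pool.
Suppose the current $R$ lies in a $k$-MIS $\sS^\star$.
Apply the argument of Step~2 with $\sP=R$ and this $R$ held fixed.
It shows that $R\cup\{i\}$ lies in a $k$-MIS for every maximizer $i$.
Induction completes the proof. \qed

\section{Proof of Theorem~\ref{thm:pipe}}\label{app:pipe}

\subsection*{Problem Formulation}

We may assume $p\le\lceil\log_2n\rceil\le n$, since further passes change the claimed bound by at most a constant factor.

To limit ties, replace $a_i$ by $a_i+i\xi+i^2\xi^2$ for a sufficiently small $\xi>0$.
A maximizer of the perturbed $z(\sS)$ also maximizes the original one, and Proposition~\ref{prop:opt} applies to the perturbed lines.
The slopes are unchanged, so every coordinate and sum that the algorithm stores is a polynomial in $\xi$ of degree at most two.
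It occupies $O(1)$ words, and comparisons are made symbolically.

For small $\xi$ we have $z^\star=\alpha_0+\alpha_1\xi+\alpha_2\xi^2$ with fixed coefficients.
If three lines met above $z^\star$, both $i+\alpha_1c_i$ and $i^2+\alpha_2c_i$ would be constant on three distinct indices.
Then $\alpha_1\ne0$, so $c_i$ and hence $i^2$ would be affine in $i$ on these indices. This is impossible.
Consequently at most $k+1$ records satisfy $\ell_i(z^\star)\ge\theta^\star$.

Fix $k$ records with the largest slopes and call them \emph{heavy}.
A record is \emph{critical} if it is heavy or $\ell_i(z^\star)\ge\theta^\star$.
There are at most $2k+1\le3k$ critical records.
Fix a $k$-MIS $\sS^\star$ of the perturbed problem.

Time $\tau=1,\dots,pn$ counts the records read. At time $\tau$, the algorithm reads record $i(\tau)\equiv\tau\pmod n$ in pass $r(\tau)=\lceil\tau/n\rceil$.
We use the same formulas for $\tau\le0$, when nothing is sampled.

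\subsection*{Proof}

\begin{lemma}[One-sided Probes]\label{lem:probe}
Let $j$ be a non-critical record and $\theta=\ell_j(z)$.
If $\Lambda(z,\theta)\le0$, then $z^\star\le z$.
If $\Lambda(z,\theta)>0$, then $\theta^\star>\theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:identity},
\[
\Lambda(z,\theta)\ge\sum_{i\notin\sS^\star}\bigl(\theta-\ell_i(z)\bigr)-(n-k)\theta=G(\sS^\star)(z^\star-z),
\]
which proves the first claim.
At $(z^\star,\theta^\star)$ the inequality is an equality, so $\Lambda(z^\star,\theta^\star)=0$.

For the second claim, suppose $\theta\ge\theta^\star$.
Since $\ell_j(z^\star)<\theta^\star$, we have
\begin{equation}\label{eq:slope}
0\le\theta-\theta^\star<c_j(z-z^\star),
\end{equation}
and in particular $z>z^\star$.
Let $D=\{i:\ell_i(z)<\theta\}$ and $d=|D|-(n-k)$. Then
\[
\Lambda(z,\theta)=d\theta-\sum_{i\in D}\ell_i(z),\qquad
0=\Lambda(z^\star,\theta^\star)\ge d\theta^\star-\sum_{i\in D}\ell_i(z^\star).
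\]
Subtracting gives $\Lambda(z,\theta)\le d(\theta-\theta^\star)-c(D)(z-z^\star)$.
If $d\le0$, this is nonpositive.
If $d>0$, then $D$ omits only $k-d$ records and so contains at least $d$ heavy ones.
Hence $c(D)\ge dc_j$, and the bound is nonpositive by \eqref{eq:slope}.
\end{proof}

\begin{lemma}[Samples Die Within One Pass]\label{lem:die}
For every outcome of the sampling, a dead record never becomes live again, and a record sampled at time $\tau$ is dead at the end of time $\tau+n-1$.
\end{lemma}

\begin{proof}
We use induction on time.
A sampled record is dead when sampled, or is removed from the queue as dead, or is dead after its own turn in step~3.
So it suffices to show that step~3 revives no record.
Lowering $\overline z$ and raising $\underline\theta$ cannot do so. It remains to consider a change of pivot.

Suppose that $j$ is still live after its probes have been applied, and let $z'$ witness \eqref{eq:live}.
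Then $z'$ lies in the interval
\[
K=\{z<\overline z:\ell_j(z)>\underline\theta\}.
\]
The records that defined $J_j$ were sampled before $j$, so they are dead by induction.
At $z'$ their lines are at most $f(z')<\ell_j(z')$. Thus $z'\in J_j$.
In particular $J_j$ is nonempty, and its finite endpoints were probed.
After a probe at $(z,\ell_j(z))$, either $z\ge\overline z$ or $\ell_j(z)\le\underline\theta$.
So $K$ meets $J_j$ and contains neither of its endpoints, which gives $K\subset J_j$.

If there is no pivot yet, making $j$ the pivot only raises $f$.
Otherwise, the current pivot $b$ was either the pivot or in the queue when $j$ entered, because entries finish in their order of arrival.
Hence $\ell_j>\ell_b$ on $K$.
Now let $z<\overline z$ lie outside $K$.
Since $\ell_j$ is nondecreasing, $z\le z_0\coloneqq\inf K$ and $\ell_j(z_0)=\underline\theta$.
Since $\ell_b$ is nondecreasing,
\[
\ell_b(z)\le\ell_b(z_0)\le\ell_j(z_0)=\underline\theta .
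\]
Replacing $b$ by $j$ therefore does not lower $f$ anywhere on $(-\infty,\overline z)$.
\end{proof}

The next lemma adapts the $\varepsilon$-net argument \citep{haussler} to a sliding window.

\begin{lemma}[Few Stored Records]\label{lem:space}
Let $\nu=1+10\ln n$.
With probability at least $1-n^{-3}$, the queue never has more than $6s\nu$ entries and $\sU$ never has more than $\kappa\nu$.
\end{lemma}

\begin{proof}
Let $L_\tau$ be the set of live records at the start of time $\tau$.
It is determined by $(\overline z,\underline\theta,b)$.
Each of $\overline z$ and $\underline\theta$ is infinite or a coordinate of a crossing of two input lines.
So $L_\tau$ belongs to a family of at most $(\binom n2+1)^2(n+1)\le n^5$ sets that does not depend on the sampling.

Fix a set $L$ in this family and a time $\tau$.
Call $(\tau-2n,\tau-n]$ the \emph{old window} and $(\tau-n,\tau]$ the \emph{new window}. Define
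\[
\mu(L,\tau)=\sum_{\tau'\text{ in the old window},\ i(\tau')\in L}q_{r(\tau')} .
\]
Times $\tau'\le0$ contribute at most $nq_0\le ns^{-p}\le1$.
We assign one bad event to the pair $(L,\tau)$.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If $\mu(L,\tau)>\nu$, the bad event is that no record of $L$ is sampled in the old window. Its probability is at most $e^{-(\nu-1)}=n^{-10}$.
\item If $\mu(L,\tau)\le\nu$, the bad event is that more than $6s\nu$ records of $L$ are sampled in the new window. The expected number is at most $s\mu(L,\tau)\le s\nu$. By Chernoff's bound, the probability is at most $2^{-6s\nu}\le n^{-10}$.
\end{itemize}
There are at most $n^7$ pairs, so with probability at least $1-n^{-3}$ no bad event occurs. Assume this.

By Lemma~\ref{lem:die}, no record of $L_\tau$ was sampled in the old window. Hence $\mu(L_\tau,\tau)\le\nu$.
Every record in the queue during time $\tau$ belongs to $L_\tau$ and was sampled in the new window, which bounds the queue.
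Every record in $\sU$ during time $\tau$ belongs to $L_\tau$ and has already been read in pass $p$.
Its time in pass $p-1$ thus lies in the old window and contributes $q_{p-1}=1/\kappa$ to $\mu(L_\tau,\tau)$.
So $|\sU|\le\kappa\nu$.
\end{proof}

\noindent\textbf{Main Argument.}
Abort the algorithm if it exceeds either bound in Lemma~\ref{lem:space}.
Each stored record has at most two probes and takes $O(1)$ words.
The final selection runs Dinkelbach's method on $\sU$ with the totals $A$ and $T$.
The memory is therefore $O((s+\kappa)\nu)=O((k+n^{1/p})\log n)$ words.

Since $s\ge2$, some critical record is sampled with probability at most
\[
3k\sum_{r\le p-1}q_r\le\frac{6k}\kappa\le\frac15 .
\]
Suppose none is. Then $\ell_b(z^\star)<\theta^\star$ at all times, and Lemma~\ref{lem:probe} gives $z^\star\le\overline z$ and $\underline\theta<\theta^\star$ at all times.
Every $i\in\sS^\star$ thus satisfies $\ell_i(z^\star)\ge\theta^\star>f(z^\star)$.
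The inequality $\ell_i>f$ persists slightly to the left of $z^\star$, so $i$ is always live.
Unless the algorithm aborts, it ends with $\sS^\star\subset\sU$ and returns a $k$-MIS.
The total failure probability is at most $1/5+n^{-3}\le1/5+1/8<1/3$. \qed

\end{document}
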